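# Global Optimality of Dive-and-Pull-Up Entry for Minimum Terminal Speed Above a Lift-to-Drag Threshold

Claude

*Autonomous unpublished manuscript*

**This article determines the global structure of minimum-terminal-speed entry for a class of bank-controlled vehicles. The model is the exact point-mass system with constant aerodynamic coefficients, a spherical nonrotating planet, and any positive $C^1$ density profile. Flight is confined between the entry altitude and a floor. The vacuum arc from the entry state must cross the floor, and the air there must meet a mild density bound. Above an explicit lift-to-drag threshold, every reachable altitude and speed is reached by a lift-down dive followed by a pull-up, interrupted at most once by level flight on the floor. The global optimization thus reduces to two scalar searches. If the entry velocity points at the floor sphere, $L/D\ge0.301$ suffices, and less suffices in a thin atmosphere. A structure theorem with heating and load limits is proved when lift-down can hold their boundaries. For sufficiently weak lift, optimal entries can require arbitrarily many lift reversals.**

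## I. INTRODUCTION

The speed left at the end of entry must be removed by parachutes or propellant, which makes it a main design driver for heavy Mars landers [1]. Pei, Wan, Dai, and Rea [2] minimize this speed at a prescribed altitude. They use a six-degree-of-freedom (6-DoF) model, infer bang–bang moments from the linearity of the Hamiltonian, and solve a nonconvex program with about 3000 unknowns. Their solver and a commercial one return different terminal speeds. This raises the question of what the best entry is, and how one can know that no other entry does better.

Earlier work gives partial answers for point-mass vehicles. Numerical studies optimize bank profiles for terminal altitude [3], [4], and the lift-down, lift-up pattern is familiar from such computations. The authors in [5], [6] analyze the shuttle heat-load problem by geometric control and approximate its solution by bang and boundary arcs. In aerocapture, a single lift switch is the basis of the guidance law in [7], and the extension in [8] assumes a bound on the number of switches. The closest result is [9], which obtains single-switch minimizers of aerocapture heat loads by writing them as integrals over speed. For powered descent, there are lossless relaxations [10] and structure theorems [11]. No comparable global theorem appears to be available for terminal speed in entry.

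The difficulty is the phugoid oscillation. It lets the switching function change sign repeatedly, and first-order conditions do not rank the resulting extremals. This article compares trajectories directly in the energy–altitude plane. It draws on two classical ideas, fields of trajectories [12] and least supersolutions of obstacle problems [13]. A related lattice argument is used for speed planning in [14].

Under the model and geometric assumptions of Sections II and III, there are three contributions:

1. Above an explicit lift-to-drag threshold, the lift-down dive is faster at every altitude than any other admissible trajectory.
2. The lift-down bound can then be replaced by an obstacle without loss. This gives the globally optimal structure, and it extends to path limits that lift-down can hold.
3. Some lift condition is necessary. Without one, the number of optimal reversals is unbounded, even in exponential atmospheres.

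Planetary rotation, angle-of-attack modulation, and range targeting are not treated.

Section II sets up the model, and Section III states the main results. Section IV compares trajectories with the dive, and Section V solves the obstacle problem. Section VI contains mission data, a 6-DoF consequence, and the counterexample. Section VII concludes. The longer proofs are in the Appendices.

## II. PRELIMINARY AND NOTATIONS

### A. Equations of Motion

Let $r$, $V$, $\gamma$, and $s$ be the radius, speed, flight-path angle, and path length, and let $g=\mu/r^2$. The lift-to-drag ratio is $E>0$. Put $k(r)=\rho(r)/(2\beta)$, where $\rho$ is a positive $C^1$ density and $\beta$ is the ballistic coefficient. Three-dimensional flight has the exact closed subsystem [15]

$$\frac{dr}{ds}=\sin\gamma,\qquad \frac{dV}{ds}=-kV-\frac gV\sin\gamma,\qquad \frac{d\gamma}{ds}=uEk-G\cos\gamma, \tag{1}$$

where $G=g/V^2-1/r$ and $|\gamma|\le\pi/2$. The measurable control $u\in[-1,1]$ is the cosine of the bank angle. Vertical flight is included with $u=0$, which represents lift cancelled by rapid rolling. The entry state is $(r_0,V_0,\gamma_0)$ with $-\pi/2<\gamma_0<0$.

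The dissipated energy

$$x=\frac{V_0^2}{2}-\frac\mu{r_0}-\frac{V^2}{2}+\frac\mu r \tag{2}$$

satisfies $dx/ds=D:=kV^2>0$. Thus $V$ and $D$ are functions of $(x,r)$, and a trajectory is described by its *profile* $r(x)$. System (1) is equivalent to

$$\frac{dr}{dx}=\frac{\sin\gamma}{D},\qquad f_-\le\frac{d\gamma}{dx}\le f_+,\qquad f_\pm(x,r,\gamma)=\frac{\pm Ek-G\cos\gamma}{D}. \tag{3}$$

### B. Dives and Pull-Ups

A *dive* uses $u=-1$ and stays vertical if it reaches $\gamma=-\pi/2$. A *pull-up* uses $u=1$ and stays vertical if it reaches $\gamma=\pi/2$.

Let $z=r_0-r$ be the depth. The dive from $(r_0,v,\gamma_0)$ has speed $W(z,v)$ and $\cos\gamma=\max\{C(z,v),0\}$, where

$$\frac{dW}{dz}=-\frac{kW}{S(C)}+\frac gW,\qquad \frac{dC}{dz}=-Ek-GC,\qquad S(C)=\sqrt{1-\max\{C,0\}^2}, \tag{4}$$

with $W(0,v)=v$ and $C(0,v)=\cos\gamma_0$. Once $C$ reaches zero, it becomes and stays negative. The right sides are $C^1$ for $W>0$ and $C<1$.

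Put $\chi=g/W^2$ and $V_v(r)=(v^2+2\mu/r-2\mu/r_0)^{1/2}$. Since $W\le V_v$, we have $\chi\ge d(\ln V_v)/dz$. Therefore

$$\frac{d(rC)}{dz}=-Ekr-\chi rC,\qquad C\le\frac{r_0v\cos\gamma_0}{rV_v(r)}. \tag{5}$$

The *entry dive* is the one with $v=V_0$.

## III. PROBLEM FORMULATION

### A. Constraints and Assumptions

Fix a floor radius $r_1<r_0$. A solution of (1) from the entry state, on a compact interval, is *admissible* if

$$r_1\le r\le r_0,\qquad V>0,\qquad V\le U_i(r),\quad i=1,\dots,p. \tag{6}$$

The *speed limits* $U_i$ are positive, nondecreasing $C^2$ functions, and $p=0$ is allowed. Heating-rate, load, and dynamic-pressure limits have this form when $\rho$ is $C^2$ and nonincreasing. Admissible trajectories may climb and descend any number of times.

For $r_f\in[r_1,r_0)$, the problem is

$$V^*=\inf\{V_f:\text{ an admissible trajectory ends at }(r_f,V_f)\}. \tag{7}$$

**ASSUMPTION III.1** We have $Ek(r_1)r_1\ge1$, and the vacuum arc from the entry state crosses the floor:

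$$c_*:=\max_{r_1\le r\le r_0}\frac{r_0V_0\cos\gamma_0}{rV_{V_0}(r)}<1. \tag{8}$$

By (5), all dives with $0<v\le V_0$ then descend to the floor with $C\le c_*$. Define

$$r_*=\max\{r_1,r_0\cos\gamma_0\},\qquad \Lambda=\left(1+\frac{r_*^2/r_1^2-1}{1-c_*^2}\right)^{3/2},\qquad \kappa=\int_{r_1}^{r_0}k(r)\frac r{r_1}\,dr. \tag{9}$$

If the entry velocity points at the floor sphere, then $\Lambda=1$. Apart from the weight $r/r_1$, the number $\kappa$ is the atmospheric column mass divided by $2\beta$.

**ASSUMPTION III.2** With $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-5/2}=0.3002\ldots$,

$$E\ge\min\left\{\Lambda\varphi^{-5/2},\ \tfrac14\Lambda^2\kappa\right\}. \tag{10}$$

### B. Main Results

An admissible trajectory is *least* if its profile lies at or below that of every admissible trajectory with the same terminal radius and speed.

**THEOREM III.3** Let Assumptions III.1 and III.2 hold, with $p=0$. Every reachable pair $(r_f,V_f)$ is reached by a least trajectory. It has one of the forms

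$$\text{dive, pull-up}\qquad\text{or}\qquad\text{dive, pull-up, level flight on the floor, pull-up},$$

where arcs may have zero length. All least trajectories that touch the floor before their endpoints coincide up to their first floor contact.

Thus the whole altitude–speed reachable set is swept by pull-ups launched from two fixed curves: the entry dive and, if it occurs, the level flight after that common first contact. A scalar search over the launch point on each curve gives $V^*$. Whenever the infimum in (7) is attained, one of these trajectories attains it.

For $p>0$, the function $U_i(r)^2/2-\mu/r$ has positive derivative. After extending it beyond $[r_1,r_0]$, we can write each speed limit as $r\ge b_i(x)$ with $b_i\in C^2$. Let $r_d(x)$ be the profile of the entry dive, continued below the floor by its tangent line. The *obstacle* is

$$b(x)=\max\{r_d(x),\,r_1,\,b_1(x),\dots,b_p(x)\}. \tag{11}$$

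A point of $b_i$ is *holdable* if $|Db_i'|<1$ there and the control required to fly along $b_i$ satisfies $u\ge-1$ there. No upper bound on that control is required.

**THEOREM III.4** Let Assumptions III.1 and III.2 hold, and let $(r_f,V_f)$ be reachable, with dissipated energy $X$. Suppose each $b_i$ is holdable at every $x\in[0,X]$ where $b_i=b$. Then a least trajectory to $(r_f,V_f)$ exists. After an initial dive, every arc of it that is off the floor and off the speed limits is a pull-up.

**COROLLARY III.5** In either theorem, the least trajectory maximizes the terminal flight-path angle among admissible trajectories to $(r_f,V_f)$. If $\rho$ is nonincreasing, it also minimizes flight time, path length, and the heat load $\int\sqrt\rho\,V^3dt$.

PROOF A lower profile with the same endpoint has at least as large a terminal slope. It also has at least as large a speed and density at each $x$. The three costs are proportional to $\int dx/(\rho V^3)$, $\int dx/(\rho V^2)$, and $\int\rho^{-1/2}dx$. ∎

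## IV. COMPARISON WITH THE ENTRY DIVE

A vehicle that first slows down at high altitude is turned more sharply by gravity. It then crosses the dense layers by a shorter path and could overtake the entry dive. This section excludes that possibility.

**DEFINITION IV.1** The dives are *ordered* if $\partial W/\partial v>0$ for $0<v\le V_0$ and $0\le z\le r_0-r_1$.

**THEOREM IV.2** Let (8) hold and let the dives be ordered. Then $V\le W(z,V_0)$ at every point of every admissible trajectory. If equality holds at a point, the trajectory coincides with the entry dive up to that point.

PROOF See Appendix A. ∎

**THEOREM IV.3** If (8) and (10) hold, the dives are ordered.

PROOF See Appendix B. ∎

Consequently, every admissible profile satisfies $r\ge r_d$, and hence $r\ge b$. This comparison is the only use of Assumption III.2. Theorems III.3 and III.4 therefore hold whenever Assumption III.1 holds and the dives are ordered.

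## V. LOSSLESS CONVERSION INTO AN OBSTACLE PROBLEM

### A. Relaxed Profiles

We now drop the lower bound on $d\gamma/dx$, allowing even instantaneous downward turns, and impose the obstacle instead. Fix an endpoint $(X,r_f)$.

**DEFINITION V.1** A *relaxed profile* is a Lipschitz function $r$ on $[0,X]$ such that:

1. $r(0)=r_0$, $r(X)=r_f$, $b\le r\le r_0$, and $V(x,r(x))>0$.
2. $r'=\sin\gamma/D$ almost everywhere, for a right-continuous $\gamma:[0,X)\to[-\pi/2,\pi/2]$ with $\gamma(0)\le\gamma_0$.
3. The *slack* $\nu$ is nondecreasing, where

$$\nu(x)=\int_0^xf_+(y,r(y),\gamma(y))\,dy-\gamma(x). \tag{12}$$

Since $r\ge r_d$, in fact $\gamma(0)=\gamma_0$. A *contact* is a point where $r=b$.

**LEMMA V.2** If a relaxed profile exists, there is a pointwise least one.

PROOF See Appendix C. ∎

**LEMMA V.3** For the least relaxed profile, $\gamma$ is continuous on each component of $\{x\in(0,X):r>b\}$. There the profile is a vertical descent followed by a pull-up, either of which may be absent.

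PROOF See Appendix D. ∎

### B. Exactness

**THEOREM V.4** Let Assumption III.1 hold. Suppose that, for each $i$, every nonisolated contact of the least relaxed profile with $b_i$ is holdable. Then this profile is admissible.

PROOF At an interior contact, $r$ touches one of the $C^1$ curves in (11) from above. Thus $r'(x-)\le r'(x+)$. By (12), $\gamma$ can only jump downward. Hence it does not jump, and the contact is tangential. With Lemma V.3, this shows that $\gamma$ is continuous on $[0,X)$.

Put $F(x)=\gamma(x)-\int_0^xf_-\,dy$. We show that its upper right Dini derivative is nonnegative at every $x<X$. If some interval $(x,x+\delta)$ has no contact, this follows from Lemma V.3.

Otherwise there are contacts $y_n\downarrow x$ with one fixed curve in (11). At $y_n$ and at $x$, the angle $\gamma$ equals the flight-path angle of that curve. The right derivative of this angle at $x$ is at least $f_-$:

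- On the entry dive, $u=-1$ or $u=0$.
- On the floor, the derivative is zero, and $Df_-=-Ek-g/V^2+1/r_1<0$.
- On a speed limit, this is holdability.

Difference quotients along $y_n$ give the claim.

A continuous function with everywhere nonnegative upper right Dini derivative is nondecreasing. So both $F$ and $\nu$ are nondecreasing. Therefore $\gamma$ is Lipschitz and satisfies (3). ∎

Under Assumptions III.1 and III.2, the relaxed problem gives a lower bound on $V^*$ for arbitrary speed limits. Theorem V.4 gives a sufficient condition for a least relaxed minimizer to be flyable, and hence globally optimal.

### C. Proofs of the Main Results

PROOF OF THEOREM III.4 By Section IV, every admissible profile with the given endpoint is relaxed. The least relaxed profile exists by Lemma V.2 and is admissible by Theorem V.4. It is therefore a least trajectory. By the equality case of Theorem IV.2, its contacts with the entry dive form an initial interval.

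It remains to exclude the vertical descents in Lemma V.3. A component of $\{r>b\}$ starts at $x=0$ or at a tangential contact. The angle is not vertical at $x=0$, on the floor, or at a holdable point. A vertical descent tangent to the entry dive would coincide with that dive. Every component is thus a pull-up. ∎

PROOF OF THEOREM III.3 Theorem III.4 applies with $p=0$. At an interior floor contact $x_b$, we have $\gamma=0$. Also $f_+(x_b,r_1,0)\ge0$, since otherwise the trajectory would pass below the floor. Along the floor,

$$Df_+=Ek(r_1)-g/V^2+1/r_1$$

decreases with $x$. So level flight on any interval ending at $x_b$ has nondecreasing slack.

If $x_a<x_b$ are two interior floor contacts, replacing the profile between them by the floor gives a relaxed profile. The least profile must therefore already be level there. Its interior floor contacts form an interval, which proves the stated forms.

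Finally, consider two least trajectories with first interior floor contacts $x_a\le x_b$. Follow the first to $x_a$, the floor to $x_b$, and then the second. This is a relaxed profile for the second endpoint. Hence the second profile lies at or below the first on $[0,x_a]$, which forces $x_b=x_a$. Exchanging their roles shows that they coincide on $[0,x_a]$. ∎

## VI. APPLICATIONS AND LIMITS

### A. Mission Data

When $\Lambda=1$, the second alternative in (10) reads

$$\int_{r_1}^{r_0}\rho\,\frac r{r_1}\,dr\le8\beta E.$$

For a capsule with $\beta=145\ \mathrm{kg/m^2}$ and $E=0.24$, the right side is $278\ \mathrm{kg/m^2}$. The mean Martian column is about $165\ \mathrm{kg/m^2}$.

The vehicle of [2], trimmed at an angle of attack of $20^\circ$, has $E\approx0.191$ and $\beta\approx115\ \mathrm{kg/m^2}$. It enters at 100 km and 4700 m/s with a descent angle of $12.9^\circ$. Take a planetary radius of 3390 km and a floor at its terminal altitude of 7 km. Then $1-c_*^2\approx0.0266$ and $\Lambda\approx1.17$.

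Both assumptions hold for every density profile with $\rho(r_1)\ge4\times10^{-4}\ \mathrm{kg/m^3}$ and a weighted column of at most $125\ \mathrm{kg/m^2}$ above the floor. The nominal column is about $90\ \mathrm{kg/m^2}$. This does not solve the numerical case of [2], which also has rotation, variable aerodynamic angles, and path limits that need not be holdable.

### B. Bounded Control Moments

Consider a rigid vehicle whose net moment components are bounded by $M$, as in [2], and whose aerodynamic angles are held at trim. Let $V_M^*$ be its optimal terminal speed under (6). Its translation obeys (1), so $V_M^*\ge V^*$ for every $M$.

**PROPOSITION VI.1** Suppose $V^*$ is attained by a dive and a pull-up, both of positive length. Suppose this trajectory is never vertical, meets no constraint boundary after the entry point, and ends with $\gamma\ne0$. If the rigid vehicle enters with the attitude and body rate of the dive, then

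$$0\le V_M^*-V^*=O(1/M)\qquad\text{as }M\to\infty.$$

PROOF Replace the bank jump by a fixed smooth transition, rescaled to duration $\tau$, whose cosine is odd about the switching time. The change in $u$ is bounded and has zero mean. The state therefore changes by $O(\tau)$ during the transition and by $O(\tau^2)$ afterward. For small $\tau$, the constraints still hold, and transversality gives a terminal speed of $V^*+O(\tau^2)$.

Away from vertical flight, attitude is a smooth function of position, velocity, and bank angle. The required net moment is thus $O(\tau^{-2})$. Choose $\tau$ as a sufficiently large constant times $M^{-1/2}$. ∎

### C. Necessity of a Lift Condition

**THEOREM VI.2** For every $N$, there is a problem with an exponential atmosphere, $p=0$, and $\Lambda=1$ that satisfies Assumption III.1, has an optimal control, and in which every optimal control changes sign at least $N$ times.

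PROOF See Appendix E. ∎

In these examples, no trajectory meets the floor before its endpoint. For $N=2$, the conclusion of Theorem III.3 therefore fails. Neither constant in (10) can be replaced by an arbitrarily small one, although the stated values are not claimed to be optimal. The examples use very weak lift and a very large planet.

## VII. CONCLUSION

For bank-controlled point-mass entry under Assumptions III.1 and III.2, no trajectory overtakes the lift-down dive. The dive can then serve as an obstacle, and the least profile above it is flyable whenever the speed limits it follows are holdable. With altitude constraints alone, this determines the altitude–speed reachable set and reduces the global terminal-speed problem to two scalar searches. For speed limits that cannot be held, the method in general provides only a lower bound.

## APPENDIX A
## PROOF OF THEOREM IV.2

By continuity, ordering and a bound $C\le\bar c<1$ hold for $0<v<\bar v$, with some $\bar v>V_0$. In the region $0<V<W(z,\bar v)$, define the *label*

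$$v(z,V)=\inf\{v>0:W(z,v)\ge V\}.$$

It is continuous, and it is $C^1$ where positive. Put $\mathcal C(z,V)=\max\{C(z,v(z,V)),0\}$ where the label is positive, and $\mathcal C=0$ elsewhere.

The function $\mathcal C$ is locally Lipschitz. To see this, consider a point with label zero, which must have depth $\bar z>0$. By (5), $\max\{C(\bar z/4,v),0\}\to0$ as $v\to0$, and $rC$ decreases at a rate of at least $Ekr$ while it is positive. All dives with small $v$ are thus vertical beyond depth $\bar z/2$. So $\mathcal C$ vanishes near that point.

Follow an admissible trajectory while it remains in this region, and set

$$n=\mathcal C(z,V)-\cos(\min\{\gamma,0\}).$$

Initially $n=0$. Wherever $n>0$, we have $\gamma<0$ and $0\le c:=\cos\gamma<\mathcal C\le\bar c$. Depth is then a valid independent variable, and (1) gives $dc/dz\ge-Ek-Gc$. Along the dive through the same point, $d\mathcal C/dz=-Ek-G\mathcal C$. The two values of $dV/dz$ differ only in their drag terms. Hence

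$$\frac{dn}{dz}\le-Gn+kV\,\frac{\partial\mathcal C}{\partial V}\left(\frac1{S(\mathcal C)}-\frac1{S(c)}\right)\le Kn,$$

with $K$ finite on compact parts of the trajectory. Gronwall's inequality gives $n\le0$ throughout. That is, $-\sin\gamma\le S(\mathcal C)$.

Now regard a positive label as a function of $(z,x)$. Ordering gives $v_x<0$. The label is constant along dives, so $S(\mathcal C)v_z+Dv_x=0$. Along the admissible trajectory,

$$\frac{dv}{ds}=-v_z\sin\gamma+Dv_x=Dv_x\left(1+\frac{\sin\gamma}{S(\mathcal C)}\right)\le0.$$

The label is therefore nonincreasing. It never exceeds $V_0$, so the trajectory stays in the region and $V\le W(z,V_0)$. If equality holds at a point, the label equals $V_0$ up to that point, and the profile is $r_d$ there. ∎

## APPENDIX B
## PROOF OF THEOREM IV.3

Fix $v\le V_0$, and let primes denote $d/dz$.

*1) Removing the curvature term.* Define

$$\hat c=\frac{rC}{r_*},\qquad \hat S=\sqrt{1-\hat c^2},\qquad \hat E=\frac E\Lambda,\qquad \hat k=\frac{\Lambda kr}{r_*}.$$

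We use $\hat S$ only while $C\ge0$. By (5),

$$\hat c'=-\hat E\hat k-\chi\hat c,\qquad 0<\hat c(0)\le1. \tag{13}$$

So $\hat S$ is positive and strictly increasing for $z>0$. Since $S^2\ge1-c_*^2$,

$$\left(\frac{r_*\hat S}{rS}\right)^2=1+\frac{r_*^2/r^2-1}{S^2}\le\Lambda^{2/3}. \tag{14}$$

Let $\xi=\partial\ln W/\partial\ln v$ and $\eta=\partial\hat c/\partial\ln v$. Then $\xi(0)=1$ and $\eta(0)=0$. While $C\ge0$,

$$\xi'=-\frac{kr_*^2}{r^2S^3}\,\hat c\,\eta-2\chi\xi,\qquad \eta'=-\chi\eta+2\chi\hat c\,\xi. \tag{15}$$

Once $C\le0$, we have $\xi'=-2\chi\xi$, so no new zero of $\xi$ can appear.

*2) Consequences of a zero.* Suppose $\xi$ has a first zero $z_2$. Then $\hat c>0$ on $[0,z_2)$ and $\eta>0$ on $(0,z_2]$. Put

$$Q=\frac\xi\eta,\qquad B=\frac{Q\hat S^2}{\hat c}.$$

Equations (14) and (15) give

$$Q'\ge-\frac{\hat k\hat c}{\hat S^3}-\chi Q(1+2\hat cQ). \tag{16}$$

Since $B'/B=Q'/Q-\hat c'(1+\hat c^2)/(\hat c\hat S^2)$, it follows that

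$$B'\ge\hat k\left(\frac{\hat EB(1+\hat c^2)}{\hat c\hat S^2}-\frac1{\hat S}\right)+\frac{2\chi\hat c^2}{\hat S^2}B(1-B). \tag{17}$$

If $\hat c(0)<1$, then $B(0+)=\infty$. If $\hat c(0)=1$, then (13) and (15) give $B(0+)=1+\hat E\hat k(0)/\chi(0)>1$.

Also $B(z_2-)=0$. This is immediate if $\hat c(z_2)>0$. If $\hat c(z_2)=0$, it follows from $\xi'(z_2)=0$ and $\hat c'(z_2)<0$.

Hence there is a last $z_1\in(0,z_2)$ with $B(z_1)=1$. We have $0<B<1$ on $(z_1,z_2)$ and $B'(z_1)\le0$. Each alternative in (10) now gives a contradiction.

*3) The case $E\ge\Lambda^2\kappa/4$.* On $(z_1,z_2)$, the last term of (17) is nonnegative and $1+\hat c^2>2\hat c$. Thus

$$B'>\hat k\left(\frac{2\hat EB}{\hat S^2}-\frac1{\hat S}\right)\ge-\frac{\hat k}{8\hat EB}.$$

Integrating $(B^2)'$ from $z_1$ to $z_2$ yields

$$1<\frac1{4\hat E}\int_{z_1}^{z_2}\hat k\,dz\le\frac{\Lambda^2\kappa}{4E}\le1,$$

a contradiction.

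*4) The case $\hat E\ge\varphi^{-5/2}$.* On $(0,1)$, the function $t(1-t)/\sqrt{1-t^2}$ is largest where $t^2+t=1$, and its maximum is $\varphi^{-5/2}$. Combining this with (17) and $B'(z_1)\le0$, we obtain, at $z_1$,

$$\frac{\hat S(1-\hat S)}{\hat c}\le\hat E\le\frac{\hat c\hat S}{1+\hat c^2}. \tag{18}$$

Comparing the outer terms and using $\hat c^2=(1-\hat S)(1+\hat S)$ gives $\hat S\ge\hat c^2$ at $z_1$. By monotonicity, $\hat S>\hat c^2$ afterward.

Set $Y=\hat EQ+1-1/\hat S$. The first inequality in (18) says that $Y(z_1)\ge0$. By (13) and (16), the terms containing the density cancel:

$$Y'\ge\chi\left(\frac{\hat c^2}{\hat S^3}-\hat EQ(1+2\hat cQ)\right).$$

Since $B\le1$, we have $1+2\hat cQ\le(1+\hat c^2)/\hat S^2$. Substituting $\hat EQ=Y+(1-\hat S)/\hat S$ gives

$$Y'+\chi\frac{1+\hat c^2}{\hat S^2}\,Y\ge\chi\frac{(1-\hat S)(\hat S-\hat c^2)}{\hat S^3}>0$$

on $(z_1,z_2)$. The coefficient of $Y$ is bounded, so $Y(z_2)>0$. But $Q(z_2)=0$ gives $Y(z_2)=1-1/\hat S\le0$, a contradiction. ∎

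## APPENDIX C
## PROOF OF LEMMA V.2

We first show that the minimum $r$ of two relaxed profiles $r_A,r_B$ is relaxed. Let $\gamma$ be the angle of the lower profile, or $\min\{\gamma_A,\gamma_B\}$ where the profiles agree.

At a common point with different angles, the profile with the smaller angle is lower immediately to the right. At a common point with equal angles, both angles have upper right Dini derivative at most the same value of $f_+$. So $\gamma$ is right-continuous, and $F=\gamma-\int_0^xf_+\,dy$ has nonpositive upper right Dini derivative everywhere.

Moreover, $F(x)\le\liminf_{y\uparrow x}F(y)$, because $\gamma_A$ and $\gamma_B$ only jump downward. These two properties imply that $F$ is nonincreasing. Thus $r$ is relaxed.

Now choose a sequence of relaxed profiles minimizing $\int_0^Xr\,dx$. By taking successive minima, we may assume it decreases. All graphs lie in the compact region between $b$ and the first profile. There $V$ is bounded away from zero, since lowering $r$ at fixed $x$ increases $V$. The profiles are therefore uniformly Lipschitz, and their slacks are uniformly bounded.

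By Helly's selection theorem, the slacks converge pointwise along a subsequence. The angles have uniformly bounded variation, so they may be assumed to converge as well. Dominated convergence preserves the equation for $r$ and the monotonicity in (12). Taking the right-continuous version of the limiting angle gives a relaxed profile that minimizes the integral.

Its minimum with any other relaxed profile cannot have a smaller integral. It is therefore pointwise least. ∎

## APPENDIX D
## PROOF OF LEMMA V.3

Let $x_0\in(0,X)$ satisfy $r(x_0)>b(x_0)$. Take $\lambda_0\in[\gamma(x_0),\gamma(x_0-)]$ with $|\lambda_0|<\pi/2$. Split any atom of the measure $d\nu$ at $x_0$ into a left part $\gamma(x_0-)-\lambda_0$ and a right part $\lambda_0-\gamma(x_0)$.

*Claim.* For small $\delta>0$, locally uniform in $(x_0,\lambda_0)$, the measure $d\nu$ cannot have positive mass on both $(x_0-\delta,x_0]$ and $[x_0,x_0+\delta)$.

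Let $(\ell,\lambda)$ solve (3) with $\lambda'=f_+$, starting from $(r(x_0),\lambda_0)$ at $x_0$. Extend $k$ slightly above $r_0$ if needed. For small $\delta$, we have $\ell>b$ on $I=[x_0-\delta,x_0+\delta]\subset(0,X)$, and $\lambda$ stays in a compact subset of $(-\pi/2,\pi/2)$.

The differences $P=\ell-r$ and $R=\lambda-\gamma$ satisfy

$$P'=a_{11}P+a_{12}R,\qquad dR=(a_{21}P+a_{22}R)\,dx+d\nu,$$

with bounded measurable coefficients. Here

$$a_{12}=\frac{\sin\lambda-\sin\gamma}{(\lambda-\gamma)D},$$

read as $\cos\lambda/D$ when $\lambda=\gamma$, is bounded below by a positive constant. The transition matrix $\Psi$ therefore satisfies

$$\Psi_{12}(x,y)=\int_y^xa_{12}+O(|x-y|^2).$$

After reducing $\delta$, this entry has the sign of $x-y$ for $0<|x-y|\le\delta$. Variation of constants gives

$$P(x_0\pm\delta)=\int|\Psi_{12}(x_0\pm\delta,y)|\,d\nu(y),$$

where the integral is over the corresponding side of $x_0$.

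If both masses are positive, then $\ell>r$ at both ends of $I$. Lower the initial value $\ell(x_0)$ slightly. The new lift-up solution is still above $b$ on $I$ and above $r$ at both ends, but it is below $r$ at $x_0$. On $I$, replace $r$ by its minimum with this solution. By the local argument in Appendix C, the result is a relaxed profile, which contradicts leastness. The claim follows.

If $\gamma$ jumped at $x_0$, a value $\lambda_0$ strictly inside the jump would give positive mass on both sides. So $\gamma$ and $\nu$ are continuous off the obstacle.

Next, take a sufficiently short interval around a point off the obstacle where $|\gamma|<\pi/2$. If $\nu$ were not constant there, we could choose $x_0$ with $\nu(x_0)$ strictly between its endpoint values. This again contradicts the claim. Hence $\gamma'=f_+$ at all nonvertical points off the obstacle.

Finally, $f_+>0$ near $\gamma=\pm\pi/2$. Within a component of $\{r>b\}$, the continuous angle can therefore neither return to $-\pi/2$ nor leave $\pi/2$. This is the stated structure. ∎

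## APPENDIX E
## PROOF OF THEOREM VI.2

Use nondimensional units and put $Z=(N+1)\pi$. For small $a,\varepsilon>0$, take

$$r_0=\varepsilon^{-3},\quad r_1=r_f=r_0-Z,\quad \mu=r_0^2,\quad k=\varepsilon e^z,\quad V_0=\varepsilon^{-1},\quad \sin\gamma_0=-\varepsilon,\quad E=a\varepsilon.$$

For fixed $a$ and small $\varepsilon$, we have $r_0\cos\gamma_0<r_1$ and $Ek(r_1)r_1>1$. Thus Assumption III.1 holds and $\Lambda=1$.

Write $V=\varepsilon^{-1}e^{-z-P}$ and $-\sin\gamma=\varepsilon e^{z+R}$. With $z$ as the independent variable, (1) becomes

$$P'=e^{-R}-1+O(\varepsilon),\qquad R'=e^{2P-2R}-1-au\,e^{-z-2R}+O(\varepsilon),$$

with $P(0)=R(0)=0$. The errors are uniform for bounded $(P,R)$, $z\in[0,Z]$, and $|u|\le1$.

By Gronwall's inequality, $P,R=O(a+\varepsilon)$ for every control. So every trajectory descends strictly to the floor and ends there. The system is affine in $u$ on a fixed interval, and weak-* compactness of the controls gives an optimum.

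The linearized equation is $P''+2P'+2P=au\,e^{-z}$. Hence, uniformly in $u$,

$$P(Z)=ae^{-Z}\int_0^Zu(z)\sin(Z-z)\,dz+O(a^2+\varepsilon),$$

with constants depending only on $N$. An optimal control maximizes $P(Z)$. Comparing it with the control $\operatorname{sign}\sin(Z-z)$ gives

$$\int_0^Z\big(|\sin(Z-z)|-u(z)\sin(Z-z)\big)\,dz=O(a+\varepsilon/a).$$

Choose $a$, and then $\varepsilon$, so that this quantity is less than 1. The integrand is nonnegative, and $|\sin(Z-z)|$ has integral 2 on each of the $N+1$ intervals $(j\pi,(j+1)\pi)$. On each interval, $u$ therefore has the sign of $\sin(Z-z)$ on a set of positive measure. These signs alternate, so $u$ changes sign at least $N$ times. ∎
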